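# A necessary and sufficient condition for strong mixing of causal ARMA processes

Claude

*Autonomous unpublished manuscript*

## Summary

Limit theorems for regression with time series errors are often proved under strong mixing and then applied to ARMA errors. This step has been justified only under absolute continuity assumptions, and it is known to fail for some discrete innovations. We determine exactly when it is valid. Consider a causal ARMA process with a nontrivial autoregressive part and no common roots, driven by nondegenerate i.i.d. innovations with a finite logarithmic moment. We prove that it is strongly mixing if and only if the noise accumulated in its autoregressive state over some finite number of steps satisfies Cramér's condition. If this criterion fails, every mixing coefficient takes the maximal value 1/4. If it holds and the innovations have a moment of some positive order, the coefficients decay exponentially. The main step is to show that the criterion forces the stationary state to have a density, even when all transition laws are singular. Examples include autoregressions that are exponentially strongly mixing but not absolutely regular.

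*Key words:* absolute continuity; ARMA models; bridge regression; Cramér's condition; mixing processes; singular distributions.

## 1. Introduction

The strong mixing condition of Rosenblatt (1956) is a standard way of allowing serial dependence in asymptotic statistics; see Doukhan (1994) and Bradley (2005). The autoregressive and moving average (ARMA) model is the standard way of describing such dependence in practice. The two are routinely combined. For instance, Lee, Park & Yoon (2014) establish the oracle property of bridge estimators under strongly mixing errors and then specialize to ARMA errors. To pass from one setting to the other, they assume in their Remark 3.4 that the innovations have a density. This raises the question of which ARMA processes are actually strongly mixing.

Sufficient conditions have a long history. Chanda (1974), Gorodetskii (1977), Withers (1981) and Pham & Tran (1985) treat linear processes whose innovations have suitably regular densities. Athreya & Pantula (1986) use Harris recurrence to treat autoregressions when only an absolutely continuous component is present. Mokkadem (1988) proves geometric absolute regularity for vector ARMA processes with absolutely continuous innovations. All sufficient conditions known to us require the innovations, or finite linear combinations of them, to have an absolutely continuous component.

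In the other direction, Andrews (1984) shows that an AR(1) process with Bernoulli innovations and coefficient in $(0,1/2]$ is not strongly mixing. Examples of this kind helped to motivate weaker notions of dependence (Doukhan & Louhichi 1999). To our knowledge, no necessary and sufficient condition has been available, even for the AR(1) model.

The main objective of this paper is to supply such a condition for causal ARMA processes whose innovations are i.i.d. and nondegenerate, with a finite logarithmic moment. Let $\varphi$ be the characteristic function of the innovations. For the model $e_t=ae_{t-1}+\epsilon_t$ with $0<|a|<1$, our result says that $\{e_t\}$ is strongly mixing if and only if
$$\limsup_{|u|\to\infty}\,|\varphi(u)\varphi(au)\cdots\varphi(a^{m-1}u)|<1\quad\text{for some }m .$$
An analogous criterion holds for all orders. Provided that there are no common roots, it does not involve the moving average part. One consequence is that all causal ARMA models driven by a given innovation law are strongly mixing if and only if that law satisfies Cramér's condition, $\limsup_{|u|\to\infty}|\varphi(u)|<1$.

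The transition laws may be singular with respect to the stationary law at every lag, so arguments based on total variation cannot prove sufficiency. A direct Fourier argument is also inadequate, because the smoothing given by Cramér's condition may be far weaker than the contraction of the autoregression. A similar competition arises in spectral gap proofs of absolute continuity for self-similar measures, where the contraction is assumed to be weak (Lindenstrauss & Varjú 2016). We avoid any comparison between the two effects by adapting three ideas from ergodic theory:

- the bound of entropy by Lyapunov exponents (Ledrappier 1983);
- the fact that translations which nearly preserve a singular measure are nearly annihilated by characters of high frequency (Host, Méla & Parreau 1991);
- two-norm inequalities of the type used by Lasota & Yorke (1973).

We prove the versions of these that we need.

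Section 2 states the results for vector autoregressions. Section 3 gives the criterion for ARMA models and its consequence for bridge estimation. Section 4 contains two examples. The theorems and Corollary 1 are proved in the Appendix.

## 2. Vector autoregressions with general innovations

We consider the model
$$X_t=FX_{t-1}+Z_t,\qquad t\in\mathbb Z, \tag{1}$$
in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\operatorname{Leb}$ for Lebesgue measure. The Fourier transform of a measure is $\hat\tau(\xi)=\int e^{\mathrm i\xi^\top x}\tau(dx)$, and similarly for functions. We impose the following regularity conditions.

(**R**1) The matrix $F$ is invertible and its spectral radius is less than one.

(**R**2) The vectors $Z_t$ are i.i.d. and $E\log^+|Z_t|<\infty$.

Under these conditions (1) has the stationary solution $X_t=\sum_{j\ge0}F^jZ_{t-j}$. We denote its marginal law by $\mu$.

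(**R**3) The law $\mu$ is not concentrated on an affine hyperplane.

**Remark 2.1.** The invertibility of $F$ and condition (**R**3) are only normalizations. In general $\mathbb R^d$ splits into two invariant subspaces, on which $F$ is nilpotent and invertible respectively. The first component of $X_t$ is a function of $Z_t,\dots,Z_{t-d+1}$, and removing it shifts the mixing coefficients by at most $d$ lags. The second component can be restricted to the affine hull of its support, whose direction is invariant under $F$.

The strong mixing coefficients of $\{X_t\}$ are
$$\alpha_X(n)=\sup\big\{|\Pr(H\cap H')-\Pr(H)\Pr(H')|:\ H\in\sigma(X_t,t\le0),\ H'\in\sigma(X_t,t\ge n)\big\}.$$
They are nonincreasing and never exceed $1/4$. The process is strongly mixing if $\alpha_X(n)\to0$. Since $\{X_t\}$ is a Markov chain, its absolute regularity coefficients are
$$\beta_X(n)=E\sup_{B}|\Pr(X_n\in B\mid X_0)-\mu(B)|,$$
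where $B$ ranges over the Borel sets. We have $\alpha_X(n)\le\beta_X(n)$, and the process is absolutely regular if $\beta_X(n)\to0$.

Write
$$X_n=F^nX_0+S_n,\qquad S_n=\sum_{j=0}^{n-1}F^jZ_{n-j}.$$
Let $\sigma_n$ be the law of $S_n$, and put $\kappa_n=\limsup_{|\xi|\to\infty}|\hat\sigma_n(\xi)|$. Our criterion is the following.

(**C**) $\kappa_m<1$ for some $m\ge1$.

**Theorem 1.** (Existence of a density) Suppose that (**R**1), (**R**2) and (**C**) hold. Then $\mu$ has a Lebesgue density $p$, and $\int p^q<\infty$ for some $q>1$.

**Theorem 2.** (Strong mixing) Suppose that (**R**1)–(**R**3) hold. Then $\{X_t\}$ is strongly mixing if and only if (**C**) holds. In addition, the following statements are true.

(i) (Maximal dependence) If (**C**) fails, then $\alpha_X(n)=1/4$ for every $n\ge1$.

(ii) (Rate) If (**C**) holds, there are constants $c,C>0$ such that, for every $n\ge1$,
$$\tfrac12\Pr(|X_0|>e^{Cn})\le\alpha_X(n)\le Ce^{-cn}+\Pr(|X_0|>e^{cn}).$$
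In this case $\alpha_X(n)$ decays exponentially if and only if $E|Z_0|^\delta<\infty$ for some $\delta>0$.

(iii) (Absolute regularity) The process is absolutely regular if and only if some $\sigma_m$ has a nonzero absolutely continuous component.

**Remark 2.2.** Applying Plancherel's identity directly to $X_n=F^nX_0+S_n$ produces the factor $|\det F|^{-n/2}\kappa_n$, which can grow exponentially under (**C**). Theorems 1 and 2 require no relation between $\kappa_m$ and $F$.

**Remark 2.3.** The sufficiency half of Theorem 2(iii) is a result of the classical kind; compare Athreya & Pantula (1986). The necessity half shows that, for model (1), proofs that go through absolute regularity cannot reach beyond that classical condition.

## 3. ARMA error models

### 3.1. General criterion

Consider the ARMA$(P,Q)$ model
$$e_t=\sum_{i=1}^Pa_ie_{t-i}+\epsilon_t-\sum_{j=1}^Qb_j\epsilon_{t-j}. \tag{2}$$
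Let $\mathcal A(z)=1-\sum_{i=1}^Pa_iz^i$ and $\mathcal B(z)=1-\sum_{j=1}^Qb_jz^j$ have exact degrees $P$ and $Q$. We assume the following.

(**R**4) $P\ge1$, the polynomial $\mathcal A$ has no zeros in $|z|\le1$, and $\mathcal A$ and $\mathcal B$ have no common zeros.

(**R**5) The $\epsilon_t$ are i.i.d. and nondegenerate, with characteristic function $\varphi$ and $E\log^+|\epsilon_t|<\infty$.

Let $\{e_t\}$ be the causal stationary solution of (2), with mixing coefficients $\alpha_e(n)$. Invertibility is not assumed, so $\mathcal B$ may vanish on or inside the unit circle. The excluded case $P=0$ is trivial, since the process is then $Q$-dependent.

Extend each vector $\boldsymbol u=(u_1,\dots,u_P)\in\mathbb R^P$ to a sequence by the recursion
$$u_j=a_1u_{j-1}+\dots+a_Pu_{j-P},\qquad j>P. \tag{3}$$

**Theorem 3.** (ARMA processes) Suppose that (**R**4) and (**R**5) hold. Then $\{e_t\}$ is strongly mixing if and only if
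$$\limsup_{|\boldsymbol u|\to\infty}\ \prod_{j=1}^m|\varphi(u_j)|<1\qquad\text{for some }m\ge P. \tag{4}$$
If (4) fails, then $\alpha_e(n)=1/4$ for every $n\ge1$. If (4) holds and $E|\epsilon_0|^\delta<\infty$ for some $\delta>0$, then $\alpha_e(n)$ decays exponentially.

### 3.2. A criterion on the innovations alone

The coefficients in (2) are usually unknown, so one wants mixing to hold throughout the parameter space. Let $\Theta_P$ be the open set of vectors $(a_1,\dots,a_P)$ for which $a_P\ne0$ and $\mathcal A$ has no zeros in $|z|\le1$.

**Corollary 1.** Suppose that (**R**5) holds and let $P\ge1$.

(i) If $\limsup_{|u|\to\infty}|\varphi(u)|<1$, then (4) holds everywhere on $\Theta_P$.

(ii) If $\limsup_{|u|\to\infty}|\varphi(u)|=1$, then (4) fails on a dense $G_\delta$ subset of $\Theta_P$ that contains all its rational points.

(iii) If $\epsilon_0$ is discrete, then (4) fails everywhere on $\Theta_P$.

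Thus Cramér's condition on the innovations is necessary and sufficient for strong mixing to hold throughout a nonempty open set of parameters. Part (iii) extends the example of Andrews (1984) to all discrete innovations and all models satisfying (**R**4) and (**R**5).

### 3.3. Application to bridge estimation

Lee, Park & Yoon (2014) study the regression $Y_t=\boldsymbol x_t^\top\boldsymbol\beta+e_t$. Their oracle theorem requires errors that are stationary, ergodic and centered, with positive variance and absolutely summable autocovariances. It also requires, for some $\delta>0$, that
$$E|e_0|^{2+\delta}<\infty\quad\text{and}\quad\sum_{n}\alpha_e(n)^{\delta/(2+\delta)}<\infty. \tag{5}$$

Suppose that (**R**4) and (**R**5) hold, with $E\epsilon_0=0$ and $E|\epsilon_0|^{2+\delta}<\infty$. Then $e_t$ is a moving average of the innovations with geometrically decreasing weights, so every requirement except the convergence of the series in (5) is automatic. By Theorem 3, the series converges if and only if (4) holds. Hence (4) describes exactly the ARMA errors of this kind that their theorem covers. When (4) fails, the theorem does not apply, although its conclusion may hold for other reasons.

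## 4. Examples

In both examples $\eta_1,\eta_2,\dots$ are independent and uniform on $\{0,1\}$.

**Example I: strong mixing without absolute regularity.** Let $\epsilon_0$ have the Cantor distribution, that is, the law of $\sum_{k\ge1}2\eta_k3^{-k}$. Then
$$|\varphi(u)|=\prod_{k\ge1}|\cos(3^{-k}u)|\le\cos(1/3)\quad\text{for }|u|\ge1,$$
because some $3^{-k}|u|$ lies in $[1/3,1)$. Every model satisfying (**R**4) is therefore exponentially strongly mixing.

Now let $Q=0$ and let $a_1,\dots,a_P$ be rational. For each $m\ge P$, (3) has a nonzero solution whose first $m$ terms are integers. The law of $\sum_{j\le m}u_j\epsilon_j$ is an infinite convolution of discrete laws, so it is either absolutely continuous or singular (Jessen & Wintner 1935). At the frequencies $3^k\pi$, $k\ge0$, its characteristic function has the constant modulus
$$\prod_{j\le m}\prod_{l\ge1}|\cos(3^{-l}\pi u_j)|>0.$$
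Hence this law is singular. It is a one-dimensional projection of $\sigma_m$ for the state vector $(e_t,\dots,e_{t-P+1})^\top$; see the proof of Theorem 3. So every $\sigma_m$ is singular, and by Theorem 2(iii) the process is not absolutely regular.

**Example II: dependence on the coefficient.** Let $J$ be the set of positive integers outside $\bigcup_l(l!,\,l!+l]$, and let $\epsilon_0$ have the law of $\sum_{k\in J}\eta_k2^{-k}$. Since $2^{l!}\epsilon_0$ lies within $2^{-l}$ of an integer, Cramér's condition fails.

The set $J$ has density one, so an interval of length $r$ has probability $O(r^{3/4})$. The law of $(\epsilon_0,\epsilon_1)$ therefore has finite energy for the kernel $|x-y|^{-1}$. Almost every linear projection of such a planar law is absolutely continuous (Mattila 1995, Theorem 9.7). It follows that the AR(1) process is exponentially strongly mixing for almost every $a\in(-1,1)$. Nevertheless, $\alpha_e(n)=1/4$ for all $n$ whenever $a$ is rational and nonzero. In particular, values $m>P$ are needed in (4).

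## 5. Appendix

Throughout, $C$ and $c$ denote positive constants whose values may change between occurrences. We repeatedly use the fact that $S_n$ is independent of $X_0$ and converges in law to $\mu$.

### Proof of Theorem 1

The first lemma shows that Cramér's condition survives conditioning on a countable partition.

**Lemma 1.** *Let $\mathcal G$ be generated by a countable measurable partition of the probability space. Then, for every $m$,*
$$\limsup_{|\xi|\to\infty}E\big|E(e^{\mathrm i\xi^\top S_m}\mid\mathcal G)\big|^2\le\kappa_m .$$

**Proof:** Choose $\xi_k$ with $|\xi_k|\to\infty$ along which the upper limit is attained, and put $\chi_k=e^{\mathrm i\xi_k^\top S_m}$. After passing to a subsequence, $\chi_k$ converges weakly in $L^2$ to some $\chi$. Then $E(\chi_k\mid\mathcal G)\to E(\chi\mid\mathcal G)$ on each cell of positive probability. By bounded convergence, the upper limit equals $E|E(\chi\mid\mathcal G)|^2$. This is at most
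$$E|\chi|^2=\lim_{l}\lim_kE\chi_k\overline{\chi_l}=\lim_l\lim_k\hat\sigma_m(\xi_k-\xi_l)\le\kappa_m.\qquad\square$$

**Lemma 2.** *Assume (**R**1) and (**R**2), and fix $m$. Let $\nu_s$ be the law of $s+F^mX_0$. There is a Borel function $k$ such that $\nu_s(dx)=k(s,x)\mu(dx)$ for $\sigma_m$-almost every $s$.*

**Proof:** Put $G=F^m$ and $\Sigma=\sum_{j\ge0}G^j(G^j)^\top$, so that $\Sigma=G\Sigma G^\top+I$. For $r>0$, let $N_0\sim N(0,r^2\Sigma)$ and $N_1\sim N(0,r^2I)$ be independent of each other and of $\{Z_t\}$. Define
$$V=X_0+N_0,\qquad W=GV+N_1,\qquad V'=S_m+W=X_m+GN_0+N_1 .$$
The vectors $V$ and $V'$ have the same positive density $v$. The vector $W$ has a positive density $w$ and is independent of $S_m$. Set
$$I_1=\log\frac{w(W)}{v(V')},\qquad I_2=\log\frac{w(W)}{v(V)} .$$
The conditional density of $V'$ given $S_m=s$ is $w(\cdot-s)$. Hence $EI_1$ is the mutual information of $S_m$ and $V'$, that is, the relative entropy of their joint law with respect to the product of its marginals. Moreover,
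$$Ee^{-I_1}=E\int v(S_m+y)\,dy=1,\qquad Ee^{I_2}=E\int w(Gx+N_1)\,dx=|\det G|^{-1}.$$
Thus $I_1^-$ and $I_2^+$ are integrable, and so is $(I_1-I_2)^-$.

Now $I_1-I_2=\log v(V)-\log v(V')$ is a difference of two identically distributed variables. If both are truncated to $[-M,M]$, the positive and negative parts of the difference have equal means. Monotone convergence as $M\to\infty$ gives $E(I_1-I_2)^+=E(I_1-I_2)^-<\infty$. It follows that $I_1$ and $I_2$ are integrable, and by Jensen's inequality
$$EI_1=EI_2\le-\log|\det G|.$$

As $r\to0$, $(S_m,V')$ converges in law to $(S_m,X_m)$. Relative entropy is jointly lower semicontinuous under weak convergence (Dupuis & Ellis 1997, Lemma 1.4.3). The law of $(S_m,X_m)$ therefore has finite relative entropy with respect to $\sigma_m\otimes\mu$, and so has a density $k$ with respect to it. Since $\nu_s$ is the conditional law of $X_m$ given $S_m=s$, the lemma follows. $\square$

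**Lemma 3.** *Under (**R**1), (**R**2) and (**C**), the law $\mu$ is absolutely continuous.*

**Proof:** We begin with the usual argument that $\mu$ is of pure type. Let $\mu_a$ be its absolutely continuous part. One step of (1) maps $\mu_a$ to an absolutely continuous measure that has the same mass and is dominated by $\mu$. So $\mu_a$ is invariant. The chain converges in law to $\mu$ from every initial distribution, and hence $\mu_a$ is either $0$ or $\mu$.

Suppose that $\mu$ is singular, and choose $m$ with $\kappa_m<1$. The law $\nu_0$ of $F^mX_0$ is then singular. Let $w_r$ be the density of $\nu_0*N(0,r^2I)$ and put $f_r=\sqrt{w_r}$. By Plancherel's identity,
$$\lambda_r(d\xi)=(2\pi)^{-d}|\hat f_r(\xi)|^2d\xi$$
is a probability measure. We claim that
$$\lambda_r(B)\to0\quad\text{as }r\to0,\text{ for every ball }B. \tag{6}$$
Given $\eta>0$, take an open set $O$ with $\nu_0(O)=1$ and $\operatorname{Leb}(O)\le\eta$. Weak convergence gives $\|f_r1_{O^c}\|_2\to0$. By the Cauchy–Schwarz inequality, the Fourier transform of $f_r1_O$ is bounded by $\sqrt\eta$. Hence $\limsup_{r\to0}\lambda_r(B)\le\eta\operatorname{Leb}(B)$, which proves (6).

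Again let $\eta>0$. The map $s\mapsto k(s,\cdot)$ of Lemma 2 is measurable into the separable space $L^1(\mu)$. We can therefore partition a set of full $\sigma_m$-measure into countably many Borel cells, within each of which $\|k(s,\cdot)-k(s',\cdot)\|_{L^1(\mu)}\le\eta$. Convolution does not increase total variation. So for $s,s'$ in the same cell,
$$\int e^{\mathrm i\xi^\top(s-s')}\lambda_r(d\xi)=\int f_r(x-s)f_r(x-s')\,dx\ge\int\min\{w_r(x-s),w_r(x-s')\}\,dx\ge1-\eta .$$
Let $\mathcal G$ be generated by the cell containing $S_m$. Take $s$ and $s'$ to be conditionally independent copies of $S_m$ given $\mathcal G$, and average. This gives
$$1-\eta\le\int E\big|E(e^{\mathrm i\xi^\top S_m}\mid\mathcal G)\big|^2\lambda_r(d\xi).$$
The partition does not depend on $r$. By (6) and Lemma 1, the upper limit of the right-hand side as $r\to0$ is at most $\kappa_m$. This is a contradiction when $\eta<1-\kappa_m$. $\square$

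We next turn absolute continuity into a quantitative estimate. For $k\in\mathbb Z^d$, let $\psi_k(x)=\prod_{i=1}^d(1-|x_i-k_i|)^+$. These functions sum to one, and $\psi_k$ vanishes outside $k+(-1,1)^d$. For an integrable function $g$, define
$$\|g\|_*=\sum_k\|\psi_kg\|_2,\qquad|g|_w=\sup_h\Big|\int hg\Big|,$$
where $h$ ranges over complex functions with $|h|\le1$ and Lipschitz constant at most one. We have $\|g\|_2\le\|g\|_*$ and $\|g\|_1\le2^{d/2}\|g\|_*$. Also,
$$\|g\|_*\le(R+3)^d\|g\|_2\quad\text{if the support of }g\text{ has diameter at most }R. \tag{7}$$

Given $m$, put $G=F^m$ and $D=|\det G|^{-1}$. For a finite measure $\tau$, define
$$\mathcal K_\tau g(x)=D\int g\big(G^{-1}(x-s)\big)\,\tau(ds).$$
The Fourier transform of $\mathcal K_\tau g$ is $\hat\tau(\xi)\hat g(G^\top\xi)$. The operator $\mathcal K_{\sigma_m}$ advances a density through $m$ steps of (1). We write $\delta_s$ for the unit mass at $s$.

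**Lemma 4.** *Assume (**R**1), (**R**2) and (**C**). There are an integer $m$, a Borel set $\Gamma$ with $\sigma_m(\Gamma)>0$, and positive constants $r_0,r_1,C$ such that*
$$\sigma_m(\Gamma)\log r_0+\{1-\sigma_m(\Gamma)\}\log r_1<0 \tag{8}$$
*and, for all $g$ with $\|g\|_*<\infty$ and all $s\in\mathbb R^d$,*
$$\|\mathcal K_{\sigma_m(\cdot\mid\Gamma)}\,g\|_*\le r_0\|g\|_*+C|g|_w,\qquad\|\mathcal K_{\delta_s}g\|_*\le r_1\|g\|_* . \tag{9}$$

**Proof:** Since $\hat\sigma_{m+n}(\xi)=\hat\sigma_m(\xi)\hat\sigma_n((F^m)^\top\xi)$ and $F$ is invertible, $\kappa_{m+n}\le\kappa_m\kappa_n$. By (**C**), there is $\gamma>0$ such that $\kappa_m<e^{-4\gamma m}$ for all large $m$. Put $\Lambda=-\log|\det F|>0$, so that $D=e^{\Lambda m}$. Fix $\eta\in(0,1/2)$ with $\eta\Lambda<(1-\eta)\gamma$. We take
$$r_0=e^{-\gamma m},\qquad r_1=e^{\Lambda m}.$$
Then (8) holds whenever $\sigma_m(\Gamma)\ge1-\eta$.

*Step 1: choice of $\Gamma$.* By tightness, there is $R$ such that $\Pr(|X_0|\le R)\ge1/2$ and $\Pr(|S_m|>R)\le\eta/2$ for all $m$. Divide $\mathbb R^d$ into the cells $B_i=G(i+[0,1)^d)$, $i\in\mathbb Z^d$, each of volume $1/D$. Given $K>0$, call a cell heavy if $\sigma_m(B_i)>K/D$. There are at most $D/K$ heavy cells.

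If $S_m$ lies in a heavy cell and $|X_0|\le R$, then $X_m=S_m+GX_0$ lies in a fixed set of volume at most $(2R+1)^d/K$. By independence,
$$\Pr(S_m\text{ lies in a heavy cell})\le2\sup\{\mu(B):\operatorname{Leb}(B)\le(2R+1)^d/K\}.$$
By Lemma 3 we can choose $K$, *independently of $m$*, so that the right-hand side is at most $\eta/2$. Let $\Gamma$ be the ball $\{|x|\le R\}$ with the heavy cells removed. Then $\sigma_m(\Gamma)\ge1-\eta$.

*Step 2: the second inequality in (9).* Write $g^{(k)}=\psi_kg$ and $R_0=2\sqrt d\,\sup_{n\ge0}\|F^n\|$. The function $\mathcal K_{\delta_s}g^{(k)}$ has $L^2$ norm $D^{1/2}\|g^{(k)}\|_2$, and its support has diameter at most $R_0$. By (7),
$$\|\mathcal K_{\delta_s}g\|_*\le(R_0+3)^dD^{1/2}\|g\|_* ,$$
which is at most $r_1\|g\|_*$ for large $m$.

*Step 3: the first inequality in (9).* Let $\tau_i$ be the restriction of $\sigma_m$ to $\Gamma\cap B_i$, discarding those that vanish. Let $\mathcal G$ be generated by the events $\{S_m\in\Gamma\cap B_i\}$. Each $\tau_i$ has mass at most $K/D$, so
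$$\sum_i|\hat\tau_i(\xi)|^2\le\frac KD\sum_i\frac{|\hat\tau_i(\xi)|^2}{\tau_i(\mathbb R^d)}\le\frac KD\,E\big|E(e^{\mathrm i\xi^\top S_m}\mid\mathcal G)\big|^2 .$$
The last expectation is at most one. By Lemma 1, for each large $m$ there is $R_m$ such that it is at most $e^{-4\gamma m}$ whenever $|G^\top\xi|>R_m$.

For fixed $k$, the function $\mathcal K_{\tau_i}g^{(k)}$ vanishes outside $G(i+k+(-1,2)^d)$. A point belongs to at most $3^d$ of these sets. The Cauchy–Schwarz inequality, Plancherel's identity and the substitution $\zeta=G^\top\xi$ now give
$$\begin{aligned}
\Big\|\sum_i\mathcal K_{\tau_i}g^{(k)}\Big\|_2^2
&\le\frac{3^d}{(2\pi)^d}\int\sum_i|\hat\tau_i(\xi)|^2\,|\hat g^{(k)}(G^\top\xi)|^2\,d\xi\\
&\le3^dK\Big\{e^{-4\gamma m}\|g^{(k)}\|_2^2+R_m^d\sup_{|\zeta|\le R_m}|\hat g^{(k)}(\zeta)|^2\Big\}.
\end{aligned}$$
Here the Jacobian $D$ has cancelled the factor $1/D$.

The function on the left has support of diameter at most $2R+R_0$. Apply (7), divide by $\sigma_m(\Gamma)\ge1/2$ and sum over $k$. We obtain
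$$\|\mathcal K_{\sigma_m(\cdot\mid\Gamma)}g\|_*\le C_0e^{-2\gamma m}\|g\|_*+C_0R_m^{d/2}\sum_k\sup_{|\zeta|\le R_m}|\hat g^{(k)}(\zeta)|,$$
where $C_0$ does not depend on $m$. Fix $m$ so large that $C_0e^{-2\gamma m}\le r_0$ and the earlier requirements are met.

Finally, the last sum equals $\int hg$ for a function
$$h(x)=\sum_k\omega_k\psi_k(x)e^{\mathrm i\zeta_k^\top x},\qquad|\omega_k|=1,\quad|\zeta_k|\le R_m .$$
We have $|h|\le1$, and the Lipschitz constant of $h$ is bounded in terms of $d$ and $R_m$. The sum is therefore at most $C|g|_w$. $\square$

We now complete the proof of Theorem 1. Fix $m$ and $\Gamma$ as in Lemma 4, and let $S^{(1)},S^{(2)},\dots$ be i.i.d. with law $\sigma_m$. Define
$$(\tau^{(j)},A_j)=\begin{cases}(\sigma_m(\cdot\mid\Gamma),\,r_0)&\text{if }S^{(j)}\in\Gamma,\\(\delta_{S^{(j)}},\,r_1)&\text{otherwise.}\end{cases}$$
Given a nonrandom $g_0$ with $\|g_0\|_*<\infty$, put $g_j=\mathcal K_{\tau^{(j)}}g_{j-1}$. The random measures $\tau^{(j)}$ are independent and have mean $\sigma_m$. Hence, for bounded Borel $h$,
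$$E\int hg_j=\int g_0(x)\,Eh(G^jx+S_{jm})\,dx. \tag{10}$$

By (8), $E\log A_1<0$, so there is $\theta\in(0,1]$ with $\varrho=EA_1^\theta<1$. By (9),
$$\|g_j\|_*^\theta\le A_j^\theta\|g_{j-1}\|_*^\theta+C|g_{j-1}|_w^\theta,$$
and $A_j$ is independent of $g_{j-1}$. Thus, if $|g_i|_w\le\ell_i$ for nonrandom numbers $\ell_i$, then
$$E\|g_j\|_*^\theta\le\varrho^j\|g_0\|_*^\theta+C\sum_{i=0}^{j-1}\varrho^{\,j-1-i}\ell_i^\theta . \tag{11}$$

Take $g_0$ to be the uniform density on $[0,1]^d$. Each $g_j$ is a probability density, so (11) with $\ell_i=1$ gives $\sup_jE\|g_j\|_*^\theta<\infty$. For an open set $O$,
$$\int_Og_j\le\min\{1,\|g_j\|_*\operatorname{Leb}(O)^{1/2}\}\le\|g_j\|_*^\theta\operatorname{Leb}(O)^{\theta/2}.$$
Take expectations, use (10) and let $j\to\infty$. Weak convergence gives $\mu(O)\le C\operatorname{Leb}(O)^{\theta/2}$, and outer regularity extends this to all Borel sets. Since $\operatorname{Leb}\{p>M\}\le1/M$, we conclude that
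$$\Pr\{p(X_0)>M\}\le CM^{-\theta/2},\qquad M>0. \tag{12}$$
Hence $\int p^q=E\,p(X_0)^{q-1}<\infty$ for $1<q<1+\theta/2$. $\square$

### Proof of Theorem 2

The equivalence follows from (i) and (ii).

*Proof of (i).* We first show that $y^\top X_0$ has no atoms when $y\ne0$. If $y^\top S_d$ were constant, then $y^\top F^jZ_0$ would be constant for $j<d$. By the Cayley–Hamilton theorem it would be constant for all $j$, contradicting (**R**3). So no affine hyperplane carries $\sigma_d$.

In fact the supremum $a$ of the $\sigma_d$-masses of affine hyperplanes is less than one. Otherwise, hyperplanes with masses tending to one would all meet a fixed compact set, and a limit of them would carry $\sigma_d$.

Group the series for $y^\top X_0$ into blocks of length $d$. Since $F$ is invertible, no block has an atom of mass above $a$. By the Kolmogorov–Rogozin inequality (Petrov 1995, Chapter 2), a sum of $l$ such independent variables has no atom of mass above $C\{l(1-a)\}^{-1/2}$. Adding the independent remainder cannot increase the largest atom. Letting $l\to\infty$ proves the claim.

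Now suppose that (**C**) fails, and fix $n$. There are $\xi_k$ with $|\xi_k|\to\infty$ and $|\hat\sigma_n(\xi_k)|\to1$. Let $c_k$ be the argument of $\hat\sigma_n(\xi_k)$ and put $\zeta_k=(F^n)^\top\xi_k$. Then $|\zeta_k|\to\infty$, and
$$\xi_k^\top X_n-c_k-\zeta_k^\top X_0=\xi_k^\top S_n-c_k\to0\quad\text{in probability, modulo }2\pi. \tag{13}$$

Let $j_k$ be the first index for which $y_k=(F^{j_k})^\top\zeta_k$ has norm at most one. For large $k$ we have $|y_k|\ge1/\|F^{-1}\|$. The variable $\zeta_k^\top X_0$ is the sum of $y_k^\top X_{-j_k}$ and an independent term. Pass to a subsequence along which $y_k\to y\ne0$ and the independent term converges in law modulo $2\pi$. Then $\zeta_k^\top X_0$ converges in law modulo $2\pi$. The limit has the law of $y^\top X_0$ modulo $2\pi$ as a convolution factor, so it has no atoms.

Choose an arc $J$ of the circle with limiting mass $1/2$. Define, modulo $2\pi$,
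$$H_k=\{\zeta_k^\top X_0\in J\},\qquad H_k'=\{\xi_k^\top X_n-c_k\in J\}.$$
By (13), the probabilities of $H_k$, $H_k'$ and $H_k\cap H_k'$ all tend to $1/2$. Thus $\alpha_X(n)=1/4$.

*Proof of (ii).* We keep the notation of the proof of Theorem 1. By the Markov property,
$$\alpha_X(jm)\le\sup_{f,h}|\operatorname{Cov}(f(X_0),h(X_{jm}))|,$$
where $f$ and $h$ are Borel functions with values in $[0,1]$. Fix such $f$ and $h$. For large $M$, put
$$B_M=\{x:\ p(x)\le M,\ |x|\le M\},\qquad\bar f=E\{f(X_0)\mid X_0\in B_M\},\qquad g_0=(f-\bar f)\,p\,1_{B_M}.$$
Then $\int g_0=0$ and $\|g_0\|_1\le1$, and (7) gives $\|g_0\|_*\le CM^{d+1}$.

The signed measure $g_i(x)dx$ is obtained by mapping $g_0(x)dx$ through $G^i$ and convolving with a probability measure. It follows that $\|g_i\|_1\le1$. Because $g_0$ has integral zero and vanishes for $|x|>M$, it also follows that $|g_i|_w\le\|G^i\|M$. The norms $\|G^i\|$ decay geometrically, so (11) yields
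$$E\|g_j\|_1\le E\min\{1,2^{d/2}\|g_j\|_*\}\le2^{d/2}E\|g_j\|_*^\theta\le CM^{d+1}e^{-c_0j}.$$
The constants $C$ and $c_0>0$ do not depend on $f$, $M$ or $j$.

The covariance equals $E[\{f(X_0)-\bar f\}\{h(X_{jm})-Eh(X_{jm})\}]$. By (10), the event $\{X_0\in B_M\}$ contributes $E\int hg_j$ to this expectation. Its complement contributes at most $\mu(B_M^c)$ in absolute value. Using (12), we obtain
$$\alpha_X(jm)\le CM^{d+1}e^{-c_0j}+CM^{-\theta/2}+\Pr(|X_0|>M).$$
Take $j=\lfloor n/m\rfloor$ and $M=\exp\{c_0j/(2d+2)\}$. This proves the upper bound for large $n$, and enlarging $C$ covers the remaining $n$.

For the lower bound, choose $R$ with $\Pr(|X_0|\le R)\ge3/4$ and $\Pr(|S_n|>R)\le1/4$ for all $n$. On the event $\{|X_0|>2R\|F^{-1}\|^n\}$ we have $|F^nX_0|>2R$, and so $\Pr(|X_n|\le R\mid X_0)\le1/4$. Therefore
$$\alpha_X(n)\ge\tfrac12\Pr(|X_0|>2R\|F^{-1}\|^n).$$

The two bounds show that $\alpha_X(n)$ decays exponentially if and only if $X_0$ has a moment of some positive order. This is equivalent to the same property for $Z_0$. Indeed $Z_1=X_1-FX_0$, and $E|X_0|^\delta\le\sum_j\|F^j\|^\delta E|Z_0|^\delta$ for $0<\delta\le1$.

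*Proof of (iii).* If $\beta_X(n)\to0$, then (**C**) holds by (i), and $\mu$ is absolutely continuous by Theorem 1. If $\sigma_n$ were singular, the conditional law of $X_n$ given $X_0$ would be singular with respect to $\mu$, giving $\beta_X(n)=1$. Hence $\sigma_n$ is not singular for large $n$.

Conversely, suppose that the absolutely continuous part of $\sigma_m$ has mass $b>0$. The singular part of $\sigma_{lm}$ then has mass at most $(1-b)^l$. Let $\nu$ be the law of $F^{lm}X_0$, so that $\mu=\sigma_{lm}*\nu$. For fixed $x$ and $n>lm$, the law of $F^nx+S_n$ is the convolution of $\sigma_{lm}$ with a law that converges weakly to $\nu$ as $n\to\infty$. Convolution with an integrable function turns weak convergence into convergence in total variation. Hence
$$\limsup_{n\to\infty}\ \sup_B|\Pr(F^nx+S_n\in B)-\mu(B)|\le(1-b)^l .$$
Since $l$ is arbitrary, bounded convergence gives $\beta_X(n)\to0$. $\square$

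### Proof of Theorem 3

We need to show that the moving average part cannot hide a failure of mixing. We use the identity
$$\min_{|\omega|=1}E|e^{\mathrm iu\epsilon_0}-\omega|^2=2\{1-|\varphi(u)|\}. \tag{14}$$

**Lemma 5.** *Let $\epsilon_0,\epsilon_1,\dots$ be i.i.d. with $\limsup_{|u|\to\infty}|\varphi(u)|=1$, and let $c_0,\dots,c_Q$ be real numbers with $c_0c_Q\ne0$. Then $(\epsilon_t)_{t\ge0}$ is almost surely a measurable function of the sequence $(\sum_{i=0}^Qc_i\epsilon_{t+i})_{t\ge0}$.*

**Proof:** We may assume that $Q\ge1$. Let $(\epsilon_t')$ be a conditionally independent copy of $(\epsilon_t)$ given the sequence of moving averages. It suffices to show that $h_t=\epsilon_t'-\epsilon_t$ vanishes almost surely.

The sequence $(\epsilon_t')$ has the same law as $(\epsilon_t)$, and $\sum_ic_ih_{t+i}=0$ for all $t\ge0$. Put $H_t=\max_{0\le i<Q}|h_{t+i}|$. By the Jordan form of this recursion, every nonzero solution has $H_t$ of exact order $t^lr^t$, where $0\le l<Q$ and $r>0$ is the modulus of a zero of $\sum_ic_iz^i$. If $h$ is nonzero with positive probability, there are therefore nonrandom $r$, $l$ and $c\in(0,1)$ such that the event
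$$\Omega_0=\{c\le H_t/(t^lr^t)\le1/c\ \text{ for all }t\ge1\}$$
has positive probability. We rule out the three possible cases.

*Case 1: $t^lr^t\to\infty$.* Each $h_t$ is the difference of two variables with the law of $\epsilon_0$. So the sequence $H_t$ is tight, which contradicts $\Pr(\Omega_0)>0$.

*Case 2: $r<1$.* Choose $\xi_k\to\infty$ with $|\varphi(\xi_k)|\to1$. Let $t_k$ be the first $t\ge1$ with $\xi_kt^lr^t\le c$. For large $k$ we have $t_k\ge2$, and hence $\xi_kt_k^lr^{t_k}>rc$. Thus $rc^2\le\xi_kH_{t_k}\le1$ on $\Omega_0$. On that event the sum
$$\sum_{i=0}^{Q-1}|e^{\mathrm i\xi_kh_{t_k+i}}-1|^2$$
is bounded below by a positive constant. By (14), its expectation is at most $8Q\{1-|\varphi(\xi_k)|\}$, which tends to zero. This is a contradiction.

*Case 3: $r=1$ and $l=0$.* On $\Omega_0$ we have $h_t=h_t^0+o(1)$, where $h_t^0$ is a linear combination of sequences $z^t$ with $z$ a zero of modulus one. Fix $u\in(0,c]$ with $\varphi(u)\ne0$. By the strong law of large numbers, almost surely
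$$\frac1n\sum_{t=1}^n\{e^{\mathrm iu\epsilon_t}-\varphi(u)\}z^t\to0$$
for every $z$ in the countable group generated by these zeros.

By its Taylor series, the sequence $e^{\mathrm iuh_t^0}$ is a uniform limit of linear combinations of such sequences $z^t$. Hence, almost surely on $\Omega_0$,
$$\frac1n\sum_{t=1}^ne^{\mathrm iu\epsilon_t'}-\frac{\varphi(u)}n\sum_{t=1}^ne^{\mathrm iuh_t}\to0 .$$
The first average tends to $\varphi(u)$, so $n^{-1}\sum_{t\le n}\cos(uh_t)\to1$. This is impossible, because $uc\le uH_t\le1$ for all $t\ge1$ on $\Omega_0$. $\square$

We now prove Theorem 3. Let $L$ be the lag operator and let $U_t$ be the causal solution of $\mathcal A(L)U_t=\epsilon_t$, so that $e_t=\mathcal B(L)U_t$. The vector $X_t=(U_t,\dots,U_{t-P+1})^\top$ satisfies (1). Here $F$ is the companion matrix of $\mathcal A$, and $Z_t=\epsilon_t\boldsymbol v$ with $\boldsymbol v=(1,0,\dots,0)^\top$. Conditions (**R**1) and (**R**2) hold.

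For $\xi\in\mathbb R^P$, put $u_j=\xi^\top F^{j-1}\boldsymbol v$. The map $\xi\mapsto(u_1,\dots,u_P)$ is triangular with unit diagonal, and the $u_j$ satisfy (3) by the Cayley–Hamilton theorem. Moreover,
$$\xi^\top S_m=\sum_{j=1}^mu_j\epsilon_{m+1-j}.$$
It follows that (**R**3) holds and that (**C**) is equivalent to (4).

Since $e_t$ is a function of $U_t,\dots,U_{t-Q}$, we have $\alpha_e(n)\le\alpha_X(n-Q)$ for $n>Q$. Theorem 2(ii) now gives the sufficiency of (4) and the exponential rate.

Suppose that (4) fails. Then $\limsup_{|u|\to\infty}|\varphi(u)|=1$, since otherwise (4) would hold with $m=P$. We have $\mathcal B(L)\epsilon_t=\mathcal A(L)e_t$. By Lemma 5, applied in reversed time, $(e_t)_{t\le0}$ determines $(\epsilon_t)_{t\le0}$ almost surely. Hence it determines $(X_t)_{t\le0}$.

By Lemma 5 applied in forward time, $(e_t)_{t\ge n}$ determines $(\epsilon_t)_{t\ge n+P}$. As $\mathcal A$ and $\mathcal B$ are coprime, there are polynomials $\mathcal C$ and $\mathcal D$ with $\mathcal C\mathcal A+\mathcal D\mathcal B=1$. Thus
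$$U_t=\mathcal C(L)\epsilon_t+\mathcal D(L)e_t .$$
So $(e_t)_{t\ge n}$ determines $(X_t)_{t\ge n+n_0}$ for a fixed $n_0$. By Theorem 2(i), $\alpha_e(n)\ge\alpha_X(n+n_0)=1/4$. $\square$

### Proof of Corollary 1

For (i), take $m=P$ in (4).

For (ii), choose $\xi_k\to\infty$ with $|\varphi(\xi_k)|\to1$. By (14),
$$1-|\varphi(u\xi_k)|\le u^2\{1-|\varphi(\xi_k)|\}$$
for every integer $u$. If $a_1,\dots,a_P$ are rational, then for each $m\ge P$ the recursion (3) has a nonzero solution whose first $m$ terms are integers. Multiplying this solution by $\xi_k$ shows that (4) fails.

The set of all coefficient vectors for which (4) fails is
$$\bigcap_{m\ge P}\ \bigcap_{k\ge1}\ \bigcup_{|\boldsymbol u|>k}\Big\{(a_1,\dots,a_P)\in\Theta_P:\ \prod_{j=1}^m|\varphi(u_j)|>1-\frac1k\Big\}.$$
Each set in braces is open, so this is a $G_\delta$ set. It is dense because it contains the rational points.

For (iii), the product in (4) is the modulus of the characteristic function of a discrete law on $\mathbb R^P$. Such a function is almost periodic, so its upper limit at infinity equals one. $\square$
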